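# Policy Iteration for Dispatching to Parallel Servers

Claude

*Autonomous unpublished manuscript*

## The Heavy-Traffic Cost of Every Iterate

**Abstract.** Dispatching policies for parallel FCFS servers are often designed by one step of policy iteration from a static policy, whose value function is a sum of explicit M/G/1 terms. Later iterates have no known closed form. We compute the heavy-traffic cost of the $n$th exact iterate, for every fixed $n$ and every number $k$ of servers. The model has queue-specific job sizes with smooth, compactly supported densities, some dedicated traffic at each server, and smooth increasing waiting costs of regular polynomial growth. We also impose a no-tie condition, which holds for symmetric systems, and for any system after an arbitrarily small random perturbation of the costs. The limit is a one-dimensional integral built from the M/G/1 value functions. For symmetric systems with linear costs, the $n$th iterate costs $1+(k-1)2^{-n}$ times the optimum, so each step removes exactly half of the remaining gap. The proof shows that the exact value functions are smooth to all orders near the curve on which the backlogs concentrate, and that no iterate is trapped away from this curve.

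## I. Introduction

A dispatcher must assign each arriving job to one of $k$ first-come, first-served (FCFS) queues. It sees the backlogs and the work the job would bring to each server, and it pays a cost that depends on the job's waiting time. Policy iteration [7] solves this problem in principle. In practice it is stopped after one step. Under a static initial policy the servers are independent M/G/1 queues, so the first value function can be written down, whereas the next one solves a Poisson equation in $k$ dimensions.

This shortcut, *first-policy improvement* (FPI), rests on the observation that the first step tends to bring most of the gain. We ask how much it brings, and how much each later step would add.

*Related work and our contribution.* One-step improvement goes back to Norman [17]. It was applied to routing in [12, 19] and to queue-specific job sizes in [8]. Building on Glynn [5], Bilenne [2] solved the M/G/1 Poisson equation for general waiting costs and showed how to carry out the FPI step exactly. These works construct the improved policy, and assess it numerically if at all. Meyn [14] gave conditions for stability and convergence of policy iteration at a fixed load. For identical servers and a common job size, optimal dispatching has been studied numerically [9], in a fluid model [22], and in heavy traffic [21]. We know of no earlier result giving the cost of all the iterates in a dispatching problem.

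Theorem 1 gives these costs in heavy traffic, under Assumptions 1–4 below. For symmetric systems with linear costs, the static policy costs $k$ times the optimum, FPI costs $(k+1)/2$ times the optimum, and about $\log_2 k$ steps are needed to come within a factor of two. In asymmetric systems, the limiting costs can stay bounded away from the optimum as $n$ grows.

The factor $1/2$ has a known analogue. Policy iteration is a Newton method [18], and Newton's method converges at rate $1/2$ for certain singular Riccati equations [6]. In heavy traffic the first iterate is a rule of MaxWeight type. The optimality theory for such rules [20, 3] concerns flat faces of the capacity region, while here the boundary is curved. The resulting trade-off between backlog and wasted capacity is that of [1], and the drift it creates along a curve of equilibria is of the kind studied in [11]. Our main difficulty is that, for $n\ge2$, the iterates depend on unit-scale increments of unknown functions. We use perturbed test functions [13], Mineka's coupling [16], and doubling of variables in the manner of [10].

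*Outline.* Section II sets up the model. Section III states the main theorem and its consequences. Section IV reduces the theorem to four propositions, and Section V discusses its scope. Proofs are deferred to the appendices.

## II. Preliminaries

### II.1 Policy iteration

Jobs arrive in a Poisson process of rate 1 at $k\ge2$ servers. A job brings work $X_i$ if it is sent to server $i$, and $X_i=\infty$ forbids that server. Jobs are i.i.d.

**Assumption 1 (Jobs).** *With positive probability a job is flexible. Then $X$ has a $C^\infty$ density with compact support in $(0,\infty)^k$, positive at some point of the diagonal. Otherwise the job is dedicated to a single server, and its size has a $C^\infty$ density with compact support in $(0,\infty)$. Every server receives dedicated jobs with positive probability.*

Let $\bar x$ bound the finite sizes, let $I_*=\arg\min_iX_i$, and put
$$p_i=P(I_*=i),\qquad s_i=E[X_i;I_*=i],\qquad \sigma_i^2=E[X_i^2;I_*=i],\qquad \sigma^2=\textstyle\sum_i\sigma_i^2 .$$
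We normalize $\sum_is_i=1$. Server $i$ works at speed $(1+\varepsilon)s_i$, and heavy traffic is the limit $\varepsilon\to0$. Thus work is measured in units in which all servers have the same shadow price at critical load.

**Assumption 2 (Costs).** *A job joining server $i$ at backlog $u_i$ costs $c_i(\varepsilon u_i)+\xi_i$. Each $c_i\in C^\infty[0,\infty)$ is strictly increasing, vanishes at $0$, and has derivatives of polynomial growth. For $t\ge1$, both $t$ and $tc_i'(t)$ are at most $Cc_i(t)$. The fee vector $\xi$ is bounded, has mean zero, is independent of $X$, and is seen by the dispatcher.*

Nonconstant polynomials with nonnegative coefficients and no constant term are admissible. The case $\xi=0$ is the cost structure of [2]. For a cost $u^a$, the scaling by $\varepsilon$ is only a change of units.

We observe the scaled backlog $y=\varepsilon u$ at arrival times, and write $w(y)=\sum_iy_i$. If server $I$ is chosen and $\tau$ is the next inter-arrival time, the next state is
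$$Y'=\big(y+\varepsilon X_Ie_I-\varepsilon(1+\varepsilon)\tau s\big)^+ .\tag{Q}$$
For a policy $\pi$, set $\mathcal L_\pi\varphi(y)=\varepsilon^{-2}[E\varphi(Y')-\varphi(y)]$ and $c_\pi(y)=E[c_I(y_I)+\xi_I]$. Policy iteration reads
$$\mathcal L_{\pi_n}g_n=J_n^\varepsilon-c_{\pi_n},\qquad v_n(y)=E\,g_n\big((y-\varepsilon(1+\varepsilon)\tau s)^+\big),\tag{PIa}$$
$$\pi_{n+1}(y,X,\xi)\in\arg\min_{i:\,X_i<\infty}\big\{c_i(y_i)+\xi_i+\varepsilon^{-2}v_n(y+\varepsilon X_ie_i)\big\}.\tag{PIb}$$
Here $J_n^\varepsilon$ is the mean cost per job under $\pi_n$. Up to a constant, $g_n$ is $\varepsilon^2$ times the expected sum of $c_{\pi_n}-J_n^\varepsilon$ until an arrival finds the system empty. Ties in (PIb) are broken by any measurable rule.

### II.2 Value function of the static policy

**Assumption 3 (Initial policy).** *The policy $\pi_0$ decides from $X$ alone, possibly at random. Its spare capacities $\varepsilon_i=(1+\varepsilon)s_i-E[X_i;\pi_0=i]$ satisfy $\varepsilon_i/\varepsilon\to\beta_i>0$, with $\sum_i\beta_i=1$.*

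Every such $\beta$ is attainable (Appendix A.3). By [2, Proposition 2], $v_0$ is a sum of functions of the separate backlogs, with derivatives
$$\frac{\varepsilon P(\pi_0=i)}{\varepsilon_i}\,E[c_i(t+Y_i)-c_i(Y_i)],$$
where $Y_i$ is the stationary scaled backlog of server $i$.

Assumption 3 forces $P(\pi_0\ne I_*)\to0$. By the Pollaczek–Khinchine formula, $Y_i$ therefore converges, with all moments, to an exponential variable $E_i$ of mean $\sigma_i^2/(2\beta_i)$. Up to constants, $v_0$ and $g_0$ then converge in $C^\infty$ on bounded sets to $f_0(y)=\sum_iV_i(y_i)$, where
$$V_i'(t)=\frac{p_i}{\beta_i}E[c_i(t+E_i)-c_i(E_i)],\qquad V_i(0)=0.\tag{VF}$$
Each $V_i'$ increases from $0$ to $\infty$, with $V_i''>0$.

**Notation.** For $w>0$, let $\Gamma(w)$ be the point of total backlog $w$ at which all the $V_i'(y_i)$ are equal. We also write $\Gamma$ for the curve of these points. Define
$$F_0(w)=f_0(\Gamma(w)),\qquad h(w)=\sum_ip_ic_i(\Gamma_i(w)),\qquad b(w)=\frac{\sum_i\sigma_i^2V_i''(\Gamma_i(w))-\sigma^2F_0''(w)}{2F_0'(w)}.$$
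Since $F_0'=V_i'(\Gamma_i)$ and $1/F_0''=\sum_i1/V_i''(\Gamma_i)$, we have $b>0$.

**Assumption 4 (No ties).** *Either (a) $c_1(\Gamma_1(w))=\dots=c_k(\Gamma_k(w))$ for all $w$, or (b) $P(\xi_1=\dots=\xi_k)<1$.*

In both cases, if $y\notin\Gamma\cup\{0\}$, the $k$ costs $c_i(y_i)+\xi_i$ are not almost surely all equal. Call the system *symmetric* if $X$ is exchangeable, the $c_i$ coincide and $\beta_i=1/k$. Condition (a) holds for symmetric systems, and for all systems with linear costs when $\beta=p$. Condition (b) allows arbitrary $c_i$ and $\beta$, with fees as small as we like.

## III. Heavy-traffic cost of the iterates

### III.1 Characterization of the limit

For $n=0,1,\dots,\infty$, put $b_n=2^{-n}b$ and $\mathcal A_nG=\frac{\sigma^2}{2}G''+(b_n-1)G'$. Define a probability density $\nu_n$ on $(0,\infty)$, a number $J_n$ and a function $F_n$ by
$$\nu_n(w)\propto\exp\Big(\frac2{\sigma^2}\int_1^w(b_n-1)\Big),\qquad J_n=\int h\,\nu_n,\qquad F_n'(w)=\frac{2}{\sigma^2\nu_n(w)}\int_w^\infty(h-J_n)\,\nu_n .$$
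Then $\mathcal A_nF_n=J_n-h$. Section IV checks that this $F_0$ agrees with the earlier one.

**Theorem 1 (Cost of every iterate).** *Let Assumptions 1–4 hold and fix $n\ge0$. For small $\varepsilon$, the iterates $\pi_0,\dots,\pi_n$ are well defined and each has a unique stationary law. As $\varepsilon\to0$:*

1. *$J_n^\varepsilon\to J_n$;*
2. *$g_n(\Gamma(w))-g_n(\Gamma(1))\to F_n(w)-F_n(1)$ for every $w>0$;*
3. *if $n\ge1$, the stationary scaled backlog under $\pi_n$ converges in law to $\Gamma(w)$, with $w$ drawn from $\nu_n$.*

The density $\nu_\infty$ is exponential with mean $\sigma^2/2$. It is the workload law of a single pooled server. Since $\nu_{n+1}\propto\sqrt{\nu_n\nu_\infty}$, each improvement step replaces the workload density by its geometric mean with the pooled one.

### III.2 Basic cases

Suppose that $c_i(t)=\alpha_it$. Then $V_i(t)=a_it^2/2$ with $a_i=p_i\alpha_i/\beta_i$. Writing $1/\bar a=\sum_i1/a_i$, we get $\Gamma_i(w)=\bar aw/a_i$, $h(w)=\bar aw$, and $b(w)=(\sum_ia_i\sigma_i^2-\bar a\sigma^2)/(2\bar aw)$. Thus $\nu_n$ is a gamma density, and Theorem 1 gives the following.

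**Corollary 1 (Linear costs).** *Under Assumptions 1–4 with linear costs,*
$$J_n=J_\infty+2^{-n}(J_0-J_\infty),\qquad J_0=\tfrac12\textstyle\sum_ia_i\sigma_i^2,\qquad J_\infty=\tfrac12\bar a\sigma^2 .$$

Let $J_*^\varepsilon$ be the infimum of the mean cost over stationary policies that admit a stationary law. The next result is proved in Appendix E.

**Corollary 2 (Distance to the optimum).** *Let Assumptions 1–4 hold.*

1. *The sequence $J_n$ decreases strictly to $J_\infty$, and $(J_{n+1}-J_\infty)/(J_n-J_\infty)\to1/2$.*
2. *If the system is symmetric with convex costs, then $J_*^\varepsilon\to J_\infty$. If the costs are also linear, then*
$$\lim_{\varepsilon\to0}J_n^\varepsilon/J_*^\varepsilon=1+(k-1)2^{-n}.$$
3. *With linear costs and Assumption 4(b), $J_*^\varepsilon\to\frac{\sigma^2}2\min_ip_i\alpha_i$. This is strictly below $J_\infty$ unless all the $p_i\alpha_i$ are equal.*

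*Case study: symmetric servers.* Here $b=(k-1)\sigma^2F_0''/(2F_0')$, so
$$\nu_n(w)\propto F_0'(w)^{(k-1)2^{-n}}e^{-2w/\sigma^2}.$$
The derivative of one M/G/1 value function determines the cost of every iterate. For $c_i(t)=t^2$, for instance, $F_0'(w)\propto w(w+k\sigma^2)$ and $h(w)=w^2/k^2$.

## IV. Value function approximations

We fix a sequence $\varepsilon\to0$ and pass to subsequences when needed. This is harmless, because the limits in Theorem 1 do not depend on the subsequence. Write $\mathbf 1=(1,\dots,1)$.

**Definition 1 (Potential).** A smooth function $f$ near $\Gamma$ is a *potential* with *profile* $F=f\circ\Gamma$ if, on $\Gamma$, we have $\nabla f=F'\mathbf 1$ with $F'>0$, and the *curvature* $H=\nabla^2(f-F\circ w)/F'$ is positive definite on $\mathbf 1^\perp$.

The function $f_0$ is a potential. Its curvature $H_0$ satisfies $\frac12\sum_i\sigma_i^2(H_0)_{ii}=b$.

**Definition 2 (Regularity).** A family $\varphi_\varepsilon$ is *regular with limit $f$* if the following holds for every compact arc of $\Gamma$ and every $N$. On some neighbourhood of the arc, $\varphi_\varepsilon=f_\varepsilon+O(\varepsilon^N)$ uniformly, for smooth functions $f_\varepsilon$ that converge to $f$ in $C^\infty$.

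For a policy, let $\mathrm{err}(y)=P(I\ne I_*)$ at state $y$.

**Definition 3 (No traps).** A policy is *trap-free* if the following holds for every $\eta\in(0,1/4)$ and every compact $\mathcal K\subset\mathbb R_+^k$ disjoint from $\Gamma\cup\{0\}$. For small $\varepsilon$,
$$\int_{\|u'-u\|\le\varepsilon^{-\eta}}\mathrm{err}(\varepsilon u')\,du'\ge\varepsilon^\eta\qquad\text{whenever }\varepsilon u\in\mathcal K\text{ and }\min_iu_i\ge2\varepsilon^{-\eta}.$$

Choices other than $I_*$ waste capacity, so a trap-free policy cannot keep the system away from $\Gamma$ for long.

Put $\Psi(y)=\bar x^{-1}\sum_i\int_0^{y_i}c_i$. We prove the following statement by induction.

**Hypothesis $(A_n)$.** *After a constant is added to $g_n$:*

- *(i) $J_n^\varepsilon\to J_n$, and $W_n=g_n+\varepsilon\Psi$ satisfies $0\le W_n\le C(1+w)^C$ uniformly in $\varepsilon$;*
- *(ii) $g_n$ is regular, and its limit is a potential with profile $F_n+\mathrm{const}$ and curvature $2^{-n}H_0$;*
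- *(iii) $\pi_{n+1}$ is trap-free.*

Under $(A_n)$, the policy $\pi_{n+1}$ is stable and $g_{n+1}$ exists (Appendix A.1). Let $\Phi(y)$ be the total backlog at which the critically loaded fluid model of $\pi_{n+1}$ comes to rest on $\Gamma$, when started from $y$ near $\Gamma$. The fluid model reduces imbalance twice as fast as it wastes capacity. Appendix A.3 deduces that $\Phi$ is a potential with profile $w$ and curvature $2^{-n-1}H_0$. This is the source of the factor $1/2$.

**Proposition 1 (Stationary law).** *Under $(A_n)$, conclusions 1 and 3 of Theorem 1 hold for $n+1$.*

**Proposition 2 (Solutions of Poisson's equation).** *Assume $(A_n)$. Let $\theta_\varepsilon\to\theta$ be real numbers. Let $\varphi_\varepsilon$ be bounded on bounded sets, uniformly in $\varepsilon$, and satisfy*
$$\mathcal L_{\pi_{n+1}}\varphi_\varepsilon=\theta_\varepsilon(J_{n+1}^\varepsilon-c_{\pi_{n+1}}).$$
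*Along a subsequence, $\varphi_\varepsilon$ is regular with limit $G\circ\Phi$, where $\mathcal A_{n+1}G=\theta(J_{n+1}-h)$.*

**Proposition 3 (Value function).** *Under $(A_n)$, parts (i) and (ii) of $(A_{n+1})$ hold along a subsequence.*

**Proposition 4 (Absence of traps).** *Hypothesis $(A_n)$ and part (i) of $(A_{n+1})$ imply that $\pi_{n+2}$ is trap-free.*

*Proof of Theorem 1.* By Propositions 1, 3 and 4, it suffices to check $(A_0)$.

Formula (VF) gives $\frac{\sigma_i^2}2V_i''-\beta_iV_i'+p_ic_i=p_iEc_i(E_i)$. Summing along $\Gamma$ gives $\mathcal A_0F_0=\lim J_0^\varepsilon-h$. Multiply by $\nu_0$ and integrate. Since $F_0'\nu_0$ vanishes at $0$ and at $\infty$, we obtain $\lim J_0^\varepsilon=J_0$ and the formula for $F_0'$ in Section III.1. Parts (i) and (ii) now follow from Section II.2.

For (iii), let $y\notin\Gamma\cup\{0\}$. Then $q=\nabla f_0(y)$ has coordinates $q_i<q_j$. A flexible job near the diagonal may have $I_*=j$ and yet $q_iX_i<q_jX_j$. The policy $\pi_1$ minimizes $q_lX_l+o(1)$ over $l$, so $\mathrm{err}$ is bounded below on $\mathcal K$. ∎

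## V. Discussion

In this model the first step does bring the largest gain. For linear costs, its gain equals that of all the later steps combined. It is nevertheless far from optimal when there are many servers. Corollary 2(3) shows a second limitation: the curve $\Gamma$ is fixed by the initial policy, and no fixed number of iterations moves it.

The theorem takes $\varepsilon\to0$ with $n$ and $k$ fixed. It does not cover bounded costs, or job sizes that are proportional across servers, for which the capacity boundary is flat. Dedicated traffic is essential to our proof of Proposition 4, and Assumption 4 is used only there. We do not know whether either is necessary.

## References

1. R. Berry, R. Gallager. Communication over fading channels with delay constraints. *IEEE Trans. Inf. Theory* 48 (2002).
2. O. Bilenne. Dispatching to parallel servers: solutions of Poisson's equation for first-policy improvement. arXiv:1803.10688.
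3. A. Eryilmaz, R. Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Syst.* 72 (2012).
4. N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations* 31 (1979).
5. P. Glynn. Poisson's equation for the recurrent M/G/1 queue. *Adv. Appl. Probab.* 26 (1994).
6. C.-H. Guo, P. Lancaster. Analysis and modification of Newton's method for algebraic Riccati equations. *Math. Comp.* 67 (1998).
7. R. Howard. *Dynamic Programming and Markov Processes*. MIT Press (1960).
8. E. Hyytiä, A. Penttinen, S. Aalto. Size- and state-aware dispatching problem with queue-specific job sizes. *European J. Oper. Res.* 217 (2012).
9. E. Hyytiä, R. Righter. Towards the optimal dynamic size-aware dispatching. *Perform. Eval.* 164 (2024).
10. H. Ishii, P.-L. Lions. Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. *J. Differential Equations* 83 (1990).
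11. G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* 19 (1991).
12. K. Krishnan. Joining the right queue: a Markov decision rule. *Proc. IEEE CDC* (1987).
13. H. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press (1984).
14. S. Meyn. The policy iteration algorithm for average reward Markov decision processes with general state space. *IEEE Trans. Automat. Control* 42 (1997).
15. S. Meyn, R. Tweedie. *Markov Chains and Stochastic Stability*. Springer (1993).
16. J. Mineka. A criterion for tail events for sums of independent random variables. *Z. Wahrsch. Verw. Gebiete* 25 (1973).
17. J. Norman. *Heuristic Procedures in Dynamic Programming*. Manchester University Press (1972).
18. M. Puterman, S. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Math. Oper. Res.* 4 (1979).
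19. S. Sassen, H. Tijms, R. Nobel. A heuristic rule for routing customers to parallel servers. *Stat. Neerl.* 51 (1997).
20. A. Stolyar. MaxWeight scheduling in a generalized switch: state space collapse and workload minimization in heavy traffic. *Ann. Appl. Probab.* 14 (2004).
21. R. Xie, I. Grosof, Z. Scully. Heavy-traffic optimal size- and state-aware dispatching. *Proc. ACM Meas. Anal. Comput. Syst.* 8 (2024).
22. R. Xie, E. Hyytiä, R. Righter. Size-aware dispatching to fluid queues. arXiv:2509.21693.

## Appendix A. Auxiliary results

Appendices A–D assume $(A_n)$ and use the abbreviations
$$\pi=\pi_{n+1},\qquad \mathcal L=\mathcal L_\pi,\qquad W=W_n,\qquad F=F_n,\qquad \ell(y)=\textstyle\sum_ic_i(y_i).$$
The positive constants $c,C,\delta$ do not depend on $\varepsilon$, and $O(\varepsilon^\infty)$ means $O(\varepsilon^N)$ for every $N$. In local arguments we discard the event $\tau>\log^2(1/\varepsilon)$. For functions bounded on bounded sets by a power of $1/\varepsilon$, this changes expectations by $O(\varepsilon^\infty)$.

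### A.1 Growth and stability

Assumption 2 gives $c_i'\le C(1+c_i)$ and $c_i(t+r)\le C(1+c_i(t))(1+r)^C$. It also gives $V_i''/V_i'\to0$ at infinity. Hence $b(w)\to0$, and each $\nu_m$ has an exponential tail.

The function $h$ is strictly increasing, $0<\Gamma_i'<1$, and $\int(h-J_m)\nu_m=0$. It follows that
$$F_m'>0,\qquad F_m'(w)\le Cw\ \ (w\le1),\qquad F_m'\le C(1+h).\tag{A.1}$$
A solution of $\mathcal A_mG=0$ has $G'$ proportional to $1/\nu_m$. So it is either constant or of exponential growth.

For any policy $\pi'$, Taylor's formula gives
$$\mathcal L_{\pi'}(\varepsilon\Psi)=\bar x^{-1}\Big(E[c_I(y_I)X_I]-\sum_is_ic_i(y_i)\Big)+O(\varepsilon(1+\ell))\le c_{\pi'}-\delta\ell+C.\tag{A.2}$$
By (PIb), $\mathcal Lg_n\le J_n^\varepsilon-c_\pi$. Therefore
$$\mathcal LW\le C-\delta\ell.\tag{A.3}$$

For fixed $\varepsilon$, the empty state is reached in one step from any bounded set, with probability bounded below. By the Foster–Lyapunov criterion [15, Chapter 14], $\pi$ has a unique stationary law $\mu$, and the expected sum of $1+\ell$ until the system empties is at most $C_\varepsilon(1+W)$. Thus $g_{n+1}$ exists. Fatou's lemma, applied to $\mathcal L\min(W,m)$ as $m\to\infty$, gives
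$$\mu(\mathcal LW)\ge0,\qquad\mu(\ell)\le C.\tag{A.4}$$

### A.2 Waste and concentration

The *waste* of a step is $X_I-\min_iX_i$ plus the unscaled capacity lost to idling. Write its expectation as $\varepsilon\omega(y)$, so that $\mathcal Lw=\omega-1$. The two smallest sizes of a job differ by at most $t$ with probability $O(t)$. Hence $\mathrm{err}\le Ct+\varepsilon\omega/t$ for every $t>0$, and
$$\mathrm{err}\le C\sqrt{\varepsilon\omega}.\tag{A.5}$$

**Lemma A.1 (Waste away from the curve).** *Let $\mathcal K$ be as in Definition 3, and let $L=\varepsilon^{-\eta'}$ with $\eta'>0$ small. Start from a state $\varepsilon u\in\mathcal K$ with $\min_iu_i\ge L^3$. The expected waste of the next $T=\lceil L^2\rceil+1$ steps is at least $cL^{-2k-4}$.*

*Proof.* Until its first choice other than $I_*$, the unscaled chain coincides with the random walk that always chooses $I_*$. This walk has mean step $O(\varepsilon)$, and its $k$-step law has a density component. By the local limit theorem, its law at time $T-1$ dominates $cL^{-k}$ times Lebesgue measure on the ball of radius $L$ about $u$. Since $\pi$ is trap-free, some choice differs from $I_*$ with probability at least $cL^{-k-1}$. Apply (A.5) and the Cauchy–Schwarz inequality. ∎

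Let $\mu_y$ be the law of the chain, started at $y$, at an independent geometric time of mean $\varepsilon^{-2}$. For $\varphi$ of polynomial growth,
$$\mu_y(\mathcal L\varphi)=\mu_y(\varphi)-\varphi(y).\tag{A.6}$$

**Lemma A.2 (Concentration).** *Let $m$ be either $\mu$ or $\mu_y$, with $y$ in a fixed bounded set. Uniformly in $y$:*

- *$m(\ell)+m(\omega)\le C$;*
- *$m(w\le r)\le Cr$ for $\bar x\varepsilon\le r\le1$;*
- *$m(\mathcal K)\to0$ for every $\mathcal K$ as in Definition 3.*

*Proof.* The bound on $m(\ell)$ follows from (A.3), (A.4) and (A.6). It also bounds $m(w)$, and hence $m(\omega)=1+m(\mathcal Lw)$.

Let $t$ denote either $w$ or $y_i$, and put $\varphi=(2r-t)_+^2/(4r)$. This function is convex and 1-Lipschitz in $t$, and is bounded by $r$. A dedicated job followed by a short inter-arrival time raises $t$ by between $c\varepsilon$ and $\bar x\varepsilon$. Consequently
$$\mathcal L\varphi\ge-|\mathcal Lt|+(c/r)1_{\{t\le r\}},\qquad m(t\le r)\le Cr\,(m|\mathcal Lt|+r).$$
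For $t=w$ this is the second claim. For $t=y_i$, (A.5) gives $m|\mathcal Ly_i|\le C\varepsilon^{-1/2}$, so $m(y_i\le\varepsilon^{3/4})\to0$.

Lemma A.1 applies on the rest of $\mathcal K$. For $j\le T$, the law after $j$ steps from $m$ is at most $2m$. So that part of $\mathcal K$ has mass at most $C\varepsilon TL^{2k+4}$, which tends to zero for small $\eta'$. ∎

### A.3 The policy near the curve

Put $\psi(q)=E\min_iq_iX_i$ and $B(q)=\nabla\psi(q)-s$. The vector $B(q)$ is the mean step, at critical load, of the rule $\arg\min_iq_iX_i$. The function $\psi$ is smooth near $\mathbf 1$ and homogeneous of degree one.

The form $Q(d)=-\frac12d^\top\psi''(\mathbf 1)d$ equals $\sum_{i<j}a_{ij}(d_i-d_j)^2$. Here $2a_{ij}$ is the integral of $x_i^2$ against the flexible density over the set $\{x_i=x_j=\min_lx_l\}$, and it is positive by Assumption 1. In particular, suitable choices $q=\mathbf 1+O(\varepsilon)$ realize every $\beta$ in Assumption 3.

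Taylor's formula gives the first identity below. The second follows by subtracting it from Euler's relation $q\cdot B(q)=\psi(q)-s\cdot q$:
$$d\cdot B(\mathbf 1+d)=-2Q(d)+O(\|d\|^3),\qquad \mathbf 1\cdot B(\mathbf 1+d)=Q(d)+O(\|d\|^3).\tag{A.7}$$

Fix a compact arc of $\Gamma$. Averaging over $\tau$ shows that $v_n$ is regular, with the same limit as $g_n$. Let $f_\varepsilon$ be its smooth approximants, to as high an order as required. Approximants of $W$ can be chosen to differ from $f_\varepsilon$ by $\varepsilon$ times a function bounded in $C^\infty$.

By the implicit function theorem, $\nabla f_\varepsilon$ is parallel to $\mathbf 1$ along a curve $\Gamma_\varepsilon\to\Gamma$, which we parametrize by $w$. Let $z$ be the distance to $\Gamma_\varepsilon$, and set
$$F_\varepsilon=f_\varepsilon\circ\Gamma_\varepsilon,\qquad\Delta=f_\varepsilon-F_\varepsilon\circ w,\qquad d=\nabla\Delta/F_\varepsilon',\qquad B_\varepsilon=B(\mathbf 1+d).$$
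Near the arc, $\Delta\asymp Q(d)\asymp z^2$.

*The fluid model.* By (A.7), $B_\varepsilon\cdot\nabla\Delta\le-c\Delta$. The Jacobian of $B_\varepsilon$ on $\Gamma_\varepsilon$ vanishes along the tangent. On $\mathbf 1^\perp$ it is the product of a negative definite and a positive definite matrix. So $\Gamma_\varepsilon$ is a normally attracting curve of equilibria.

Near such a curve, every trajectory converges, its limit is a smooth function of the initial point, and the convergence is exponential together with all derivatives in that point [4]. These bounds are uniform over our convergent family of fields.

Let $\Phi_\varepsilon$ be the total backlog at the limit point. Then $\Phi_\varepsilon\to\Phi$ in $C^\infty$ and $B_\varepsilon\cdot\nabla\Phi_\varepsilon=0$. Moreover, if $\rho$ vanishes on $\Gamma_\varepsilon$, integration along trajectories solves $B_\varepsilon\cdot\nabla\varphi=\rho$, with uniform $C^\infty$ bounds.

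By (A.7), the quantity $w+\Delta/(2F_\varepsilon')$ changes at rate $O(z^3)$ along trajectories. Hence
$$\Phi_\varepsilon=w+\Delta/(2F_\varepsilon')+O(z^3).\tag{A.8}$$
This proves that $\Phi$ has curvature $2^{-n-1}H_0$.

*The exact policy.* Replacing $v_n$ by $f_\varepsilon$ in (PIb) changes the decision with probability $O(\varepsilon^{N-1})$, where $N$ is the order of approximation. The resulting rule minimizes indices $X_i\,\partial_if_\varepsilon(y)+\varepsilon r_i$, where $r_i$ is bounded in $C^\infty$ and involves only the coordinate $X_i$ of $X$.

Take these indices as the variables of integration, so that the decision regions become fixed cones. This shows that, up to the error above, $c_\pi$ and the moments of the unscaled step are bounded in $C^\infty$. The mean step is $B_\varepsilon$ plus $\varepsilon$ times a function bounded in $C^\infty$. The second-moment matrix is $\mathrm{diag}(\sigma_i^2)+O(z+\varepsilon)$.

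The terms $\varepsilon r_i$ alter the decision with probability $O(\varepsilon)$, and only between sizes that differ by $O(z+\varepsilon)$. Hence
$$\omega=\varepsilon^{-1}\mathbf 1\cdot B_\varepsilon+O(z+\varepsilon).\tag{A.9}$$
Combining (A.7) and (A.9), we obtain near the arc
$$\mathcal L\Delta=F'(b_n-2\omega)+\mathcal E,\qquad \mathcal LW=\mathcal A_nF-F'\omega+\mathcal E.\tag{A.10}$$
Here functions of one variable are evaluated at $w$, and each $\mathcal E$ is $O((z+o(1))(1+\omega))$.

## Appendix B. The stationary law

*Proof of Proposition 1.* By Lemma A.2, a subsequence of the laws $\mu$ converges to a probability measure on $\Gamma$. Let $\nu$ be its image under $w$. We may also assume that the image of the measure $\omega\mu$ converges vaguely on $(0,\infty)$, to a measure $\lambda$.

The mean waste tends to zero, so the second moment of the unscaled increment of $w$ tends to $\sigma^2$ in $L^1(\mu)$. Stationarity then gives, whenever $G'\in C_c^\infty(0,\infty)$,
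$$\int\Big(\frac{\sigma^2}2G''-G'\Big)d\nu+\int G'\,d\lambda=0.\tag{B.1}$$

*A lower bound on the waste.* Fix $a\in C_c^\infty(0,\infty)$ with $0\le a\le1$. For small $\eta$, let $\mathcal T$ be the tube $\{\Delta\le\eta\}$ around $\Gamma_\varepsilon$, over the support of $a$. Choose a smooth $\vartheta$ with
$$\vartheta(t)=t\ \ (t\le\eta/2),\qquad \vartheta(t)=0\ \ (t\ge\eta),\qquad 0\le\vartheta\le\eta,\qquad -C\le\vartheta'\le1.$$
Taylor's formula gives
$$\mathcal L[a(w)\vartheta(\Delta)]=a\vartheta'\,\mathcal L\Delta+a'\vartheta\,(\omega-1)+O_\eta(z+\varepsilon).$$
The left side has $\mu$-mean zero. Also $z\to0$ in $\mu$-probability, and $z\le C\sqrt\eta$ on $\mathcal T$. So (A.10) yields
$$\liminf\mu(aF'\omega;\mathcal T)\ge\int aF'b_{n+1}\,d\nu-C\sqrt\eta.\tag{B.2}$$
Letting $\eta\to0$ shows that $m=\lambda-b_{n+1}\nu$ is a nonnegative measure. Equation (B.1) becomes
$$\int\mathcal A_{n+1}G\,d\nu=-\int G'\,dm.\tag{B.3}$$

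*There is no other waste.* Off $\mathcal T$ we have $\mathcal LW\le C$, and $\mu(a;\mathcal T^c)\to0$. On $\mathcal T$ we use (A.10) and (B.2). Letting $\eta\to0$, and then applying (B.3) with $G'=aF'$, gives
$$\limsup\mu(a\,\mathcal LW)\le\int a\,\mathcal A_{n+1}F\,d\nu=-\int aF'\,dm-\frac{\sigma^2}2\int a'F'\,d\nu .$$
By (A.3) and (A.4), $0\le\mu(a\,\mathcal LW)+\mu((1-a)(C-\delta\ell))$. Therefore
$$\int aF'\,dm+\delta\limsup\mu((1-a)\ell)\le C\int(1-a)\,d\nu+C\int|a'|F'\,d\nu.\tag{B.4}$$

Take $a=1$ on $[2r,R]$, with support in $[r,R+1]$. Require $|a'|\le C/r$ on $[r,2r]$ and $|a'|\le C$ on $[R,R+1]$. By (A.1) and $\int h\,d\nu<\infty$, the right side of (B.4) tends to zero as $r\to0$ and $R\to\infty$. So $m=0$, and $\ell$ is uniformly integrable under the laws $\mu$.

Now (B.3) says that $\frac{\sigma^2}2\nu'=(b_{n+1}-1)\nu$, that is, $\nu=\nu_{n+1}$. Finally, $\mu(\mathrm{err})\to0$ by (A.5), and $E\xi=0$. Hence $\mu(c_\pi)\to\int h\,\nu_{n+1}$. ∎

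## Appendix C. Solutions of Poisson's equation

*Proof of Proposition 2.* Fix $N$ and a compact arc containing $\Gamma([1,2])$. We work in the tube $\{\Delta\le2\eta\}$ over a slightly longer arc, with $\eta$ small and fixed.

*Step 1: approximate solutions.* By Appendix A.3, for $\varphi$ bounded in $C^\infty$,
$$\mathcal L\varphi=\varepsilon^{-1}B_\varepsilon\cdot\nabla\varphi+\mathcal Q\varphi+\varepsilon\mathcal R\varphi+O(\varepsilon^N).$$
The differential operators $\mathcal Q$ and $\mathcal R$ have coefficients bounded in $C^\infty$, and $\mathcal Q$ has order two. By (A.8) and (A.9), the map $G\mapsto\mathcal Q(G\circ\Phi_\varepsilon)|_{\Gamma_\varepsilon}$ is an ordinary differential operator whose coefficients converge to those of $\mathcal A_{n+1}$.

Given $\rho$ bounded in $C^\infty$, first solve $\mathcal Q(G\circ\Phi_\varepsilon)=\rho$ on $\Gamma_\varepsilon$. Then solve $B_\varepsilon\cdot\nabla\varphi=\rho-\mathcal Q(G\circ\Phi_\varepsilon)$. The function $G\circ\Phi_\varepsilon+\varepsilon\varphi$ has image $\rho+\varepsilon\rho'+O(\varepsilon^N)$ under $\mathcal L$, with $\rho'$ bounded in $C^\infty$.

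Repeating this on the remainder $N$ times produces smooth functions $\chi$ and $S$ with
$$\mathcal L\chi=\theta_\varepsilon(J_{n+1}^\varepsilon-c_\pi)+O(\varepsilon^N),\qquad\mathcal LS=O(\varepsilon^N).$$
With fixed initial values for the differential equations, $\chi\to G^\circ\circ\Phi$ and $S\to S^\circ\circ\Phi$ in $C^\infty$. Here $\mathcal A_{n+1}G^\circ=\theta(J_{n+1}-h)$ and $\mathcal A_{n+1}S^\circ=0$, and we arrange $(S^\circ)'>0$.

The difference $\phi=\varphi_\varepsilon-\chi$ is bounded, and $\mathcal L\phi=O(\varepsilon^N)$. We show that it is almost an affine function of $S$.

*Step 2: exit points.* For an interval $\mathcal I$ of values of $S$, put $\Omega(\mathcal I)=\{\Delta\le\eta,\ S\in\mathcal I\}$. Let $\mathcal I^-$ be $\mathcal I$ shortened by $\varepsilon^{0.1}$ at each end. Let $y_\pm\in\Gamma_\varepsilon$ be the points where $S$ equals the endpoints of $\mathcal I^-$.

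Start the chain in $\Omega(\mathcal I^{--})$. We claim that, outside an event of probability $O(\varepsilon^\infty)$, the process $S$ leaves $\mathcal I^-$ within $\varepsilon^{-3}$ steps, the chain stays in the tube until then, and the exit point is within $O(\varepsilon^{0.45})$ of $y_+$ or $y_-$.

In the tube, $S$ is a martingale up to a negligible drift. Its increments are $O(\varepsilon\log^2(1/\varepsilon))$, with variance at least $c\varepsilon^2$. So the exit time has mean $O(\varepsilon^{-2})$ from every starting point. By the Markov property and Azuma's inequality, it lies between $\varepsilon^{-1.6}$ and $\varepsilon^{-3}$ with probability $1-O(\varepsilon^\infty)$, unless the chain leaves the tube first.

Put $\Lambda=\cosh\sqrt{\Delta/\varepsilon}$. We have $\|\nabla^2\Lambda\|\le C\Lambda/\varepsilon$ and $B_\varepsilon\cdot\nabla\Delta\le-c\Delta$. Taylor's formula therefore gives
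$$E\Lambda(Y')\le(1-\varepsilon)\Lambda(y)+C\varepsilon .$$
It follows that $\Delta$ reaches $2\eta$ within $\varepsilon^{-3}$ steps with probability $O(\varepsilon^\infty)$. It also follows that $E[\Lambda(Y_t);\text{ no earlier exit}]\le C$ for $t\ge\varepsilon^{-1.6}$. By Markov's inequality and a union bound, $\Delta\le\varepsilon^{0.9}$ at the exit time, outside an event of probability $O(\varepsilon^\infty)$. This proves the claim.

*Step 3: coupling.* Let $y_*\in\Gamma_\varepsilon$. Suppose that $\mathcal L\tilde\phi=O(\varepsilon^N)$ and $|\tilde\phi|\le M$ within distance $C\varepsilon^{0.4}$ of $y_*$. We claim that
$$|\tilde\phi(y)-\tilde\phi(y_*)|\le o(1)M+O(\varepsilon^N)\qquad\text{when }\|y-y_*\|=O(\varepsilon^{0.45}).\tag{C.1}$$

Use coordinates $u=(y-y_*)/\varepsilon$, in the ball of radius $\varrho=\varepsilon^{-0.6}$, and group the steps in blocks of $k$. Let $A$ be the Jacobian of $B_\varepsilon$ at $y_*$. By Appendix A.3, we can choose an inner product, uniformly equivalent to the usual one, in which $\langle u,Au\rangle\le0$. The mean displacement of a block is $k\varepsilon Au+O(\varepsilon^{0.8})$.

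Each displacement equals the one obtained by always choosing $I_*$, plus a bounded discrepancy that vanishes with probability $1-o(1)$. The law of the former dominates a multiple of Lebesgue measure on a ball. Consequently there are $t_0,p>0$ with the following property. For any vector $\zeta$ with $\|\zeta\|\le2t_0$, two such displacements can be coupled so that their difference $\Theta$ equals $\zeta$ or $-\zeta$ with probability $p$ each, and is zero otherwise.

For two copies $u,u'$ of the chain, write $D=u-u'$ and $t=\|D\|$. Use $\zeta=D$ if $t\le2t_0$, and $\zeta=t_0D/t$ otherwise. After a block, $D$ becomes $D+\Theta+\Xi$. The vector $\Xi$ is bounded, vanishes with probability $1-o(1)$, and has mean $k\varepsilon AD+O(\varepsilon^{0.8})$.

Let $\gamma(t)=1_{\{t>0\}}+\sqrt t$. For $0<t\le2t_0$, the drift of $\gamma$ is at most $-p+o(1)$. For $t>2t_0$, the term $\Theta$ contributes at most $-ct^{-3/2}$. By concavity of $x^{1/4}$, applied to the squared distance, the term $\Xi$ contributes at most
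$$\tfrac12t^{-3/2}\langle D,E\Xi\rangle+o(t^{-3/2})\le o(t^{-3/2}).$$
The drifts of $\|u\|^2$ and $\|u'\|^2$ are at most $C$. So, for a large constant $K$, the function
$$K\varrho^{-1/2}\gamma(t)+\varrho^{-2}(\|u\|^2+\|u'\|^2)$$
has drift at most $-\varrho^{-2}$ until the copies meet or one of them leaves the ball. Its initial value is $o(1)$. The copies therefore meet first with probability $1-o(1)$, and the expected number of blocks is $o(\varrho^2)$. Optional stopping proves (C.1).

*Step 4: iteration.* For intervals of length bounded below, define
$$M(\mathcal I)=\min_{a_0,a_1}\ \sup_{\Omega(\mathcal I)}|\phi-a_0-a_1S|.$$
The minimizing coefficients are bounded. Let $\tilde\phi$ be the corresponding residual.

Subtract from $\tilde\phi$ the affine function of $S$ that agrees with it at $y_\pm$. This function has slope $O(M(\mathcal I))$. By (C.1), the new residual is at most $o(1)M(\mathcal I)+O(\varepsilon^N)$ in absolute value at the exit points of Step 2. Optional stopping gives
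$$M(\mathcal I^{--})\le\tfrac12M(\mathcal I)+O(\varepsilon^{N-1}).$$
Iterating $\lceil\log^2(1/\varepsilon)\rceil$ times shortens the interval by $o(1)$. Hence
$$\varphi_\varepsilon=\chi+a_0+a_1S+O(\varepsilon^{N-1})$$
on a fixed neighbourhood of the original arc, with bounded $a_0,a_1$.

Choose a subsequence along which $\varphi_\varepsilon(\Gamma(1))$ and $\varphi_\varepsilon(\Gamma(2))$ converge. Then $a_0$ and $a_1$ converge, for every arc and every $N$. The two limiting values determine the same solution $G$ in all cases. ∎

*Proof of Proposition 3.* Write $g=g_{n+1}$ and $J=J_{n+1}^\varepsilon$. By Proposition 1, $J\to J_{n+1}$. Let $K=\{w\le R_0\}$, with $R_0$ large, and let $T$ be the entrance time of $K$. Normalize $\inf_Kg=0$ and put $M=\sup_Kg$.

By (A.3), $\varepsilon^2E_y\sum_{t<T}(1+\ell(Y_t))\le CW(y)$. Moreover
$$g(y)=E_yg(Y_T)+\varepsilon^2E_y\textstyle\sum_{t<T}(c_\pi(Y_t)-J).$$
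Summing (A.2) up to $T$ gives $\varepsilon^2E_y\sum_{t<T}(c_\pi(Y_t)-J)\ge-\varepsilon\Psi(y)$, since $\delta\ell\ge C+J$ off $K$. Thus
$$-CW\le g\le M+CW,\qquad g+\varepsilon\Psi\ge0.\tag{C.2}$$

Suppose that $M\to\infty$ along a subsequence. Proposition 2 applies to $g/M$, with $\theta=0$. Its limit $G$ takes values in $[0,1]$ and solves $\mathcal A_{n+1}G=0$, so it is constant.

By Lemma A.2, there is a neighbourhood of a compact arc on which $g/M\to G$ uniformly, and which has $\mu_y$-mass at least $1/2$ for all $y\in K$. Equations (A.3) and (A.6) also give $\mu_y(W)\le C$. Hence, by (A.6) and (C.2),
$$\tfrac12G-o(1)\le g(y)/M=\mu_y(g/M)+o(1)\le\tfrac12G+\tfrac12+o(1),\qquad y\in K.$$
This is impossible, because $g/M$ has oscillation 1 on $K$.

So $M$ is bounded, and (C.2) proves part (i). Proposition 2 now applies to $g$, with $\theta=1$. The limit profile has polynomial growth, so it equals $F_{n+1}$ up to a constant, by Appendix A.1. The limit $F_{n+1}\circ\Phi$ has the same curvature as $\Phi$, which proves part (ii). ∎

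## Appendix D. Absence of traps

*Proof of Proposition 4.* Suppose that the inequality of Definition 3 fails for $\pi_{n+2}$ along a subsequence, for some $\eta$ and at points $u^\circ$. Put $R=\varepsilon^{-\eta/4}$ and
$$v(a)=\varepsilon^{-2}v_{n+1}(\varepsilon(u^\circ+a)).$$
For $\|a\|=O(R)$, we have $|v|\le C\varepsilon^{-2}$.

Observe the chain under $\pi=\pi_{n+1}$ just after each decision. By (PIa), the drift of $v$ along this chain is $O(1)$ per step. We first show that $v$ must increase steeply with the total backlog, and then that this is incompatible with its small drift.

*Step 1: the value function increases with $w$.* By Assumption 4, compactness and Fubini's theorem, we can fix a value of $\xi$ with two properties. The numbers $\gamma_i=c_i(\varepsilon u_i^\circ)+\xi_i$ have spread at least $c$. Conditionally on this value, the integral in Definition 3 is at most $CR^{-4}$.

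Let $\mathcal J$ be an interval such that the flexible density is bounded below on $\mathcal J^k$. Consider a job with $X_i=x<X_j=x'$ in the lower half of $\mathcal J$, and with its other sizes in the upper half. If $\pi_{n+2}$ sends it to $I_*=i$, then (PIb) implies
$$v(a+x'e_j-xe_i)\ge v(a)+\gamma_i-\gamma_j-o(1),\tag{D.1}$$
where $a$ is the state just after that decision. So, for $\|a\|=O(R)$, inequality (D.1) fails on a set of triples $(a,x,x')$ of measure $O(R^{-4})$. Call $x'e_j-xe_i$ a *move*, with *gain* $\gamma_i-\gamma_j$.

Let $\|D\|\le R$ and $w(D)\ge1$. We write $D/2$ as a sum of $O(R)$ moves with total gain at least $R$, as follows.

- Take $O(R)$ moves of a type with gain at least $c$, enough to supply the gain.
- Add $\lceil KR\rceil$ moves of each ordered type $(i,j)$, with $K$ a large constant. Their gains cancel.
- Give all moves the same difference $x'-x$, chosen so that these differences add up to $w(D)/2$. This difference is at least $c/R$, and it is small when $K$ is large.

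Varying the values of $x$ in the second group, within a fixed interior subinterval, adds any vector of $\mathbf 1^\perp$ of norm at most $cKR$. For large $K$ we can therefore make the sum exactly $D/2$.

Use each move twice, perturbing $(x,x')$ by opposite amounts drawn uniformly from a square of side $c/R$. The total is $D$, and each move has density $O(R^2)$. The expected measure of the set of starting points for which some move violates (D.1) is $O(R\cdot R^2\cdot R^{-4})$. Consequently, for each such $D$,
$$v(a+D)\ge v(a)+R\quad\text{for all }\|a\|\le R\text{ outside a set of measure }O(1/R).\tag{D.2}$$

*Step 2: a penalized minimum.* Put $\kappa=R^{-1/2}$ and $\Lambda=\Lambda_1+\Lambda_2$, where
$$\Lambda_1(a)=e^{-\kappa w(a)},\qquad\Lambda_2(a)=e^{\kappa\|a\|/2}.$$
Let $a^*$ minimize $v+\Lambda$ over $\|a\|\le R$, to within 1. A star denotes the value at $a^*$. Since $|v|\le C\varepsilon^{-2}$, we have $\|a^*\|=O(\kappa^{-1}\log(1/\varepsilon))=o(R)$.

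With probability bounded below, the next $k$ jobs are dedicated to servers $1,\dots,k$. So, whatever the policy, the $k$-step law from $a^*$ dominates a constant multiple of Lebesgue measure on $a^*+O$, for a fixed ball $O$. Over these steps, the expected change in $v+\Lambda$ is $O(1+\kappa\Lambda^*)$. By near-minimality and Markov's inequality,
$$v\le v^*+C(1+\kappa\Lambda^*)\qquad\text{on at least half of }a^*+O.$$

Let $t=\min(0,w(a^*)-1)$ and $a'=t\mathbf 1/k$. Apply (D.2) with $D=a^*-a'$. It gives a point of $a'+O$ at which $v\le v^*+C(1+\kappa\Lambda^*)-R$. Comparing this point with $a^*$, we get
$$\Lambda^*+R\le C(1+\kappa\Lambda^*)+(1+C\kappa)\big(e^{-\kappa t}+e^{-\kappa t/2}\big).$$
This rules out $t=0$. So $e^{-\kappa t}=e^\kappa\Lambda_1^*$, and the inequality gives
$$\Lambda_2^*+R\le C\big(1+\kappa\Lambda_1^*+\sqrt{\Lambda_1^*}\big).$$
In particular $\Lambda_1^*\ge R$, so $\sqrt{\Lambda_1^*}\le\kappa\Lambda_1^*$. We conclude that
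$$\kappa\Lambda_1^*\ge cR,\qquad\Lambda_2^*\le C\kappa\Lambda_1^*.\tag{D.3}$$

*Step 3: the contradiction.* Apply Lemma A.1 to $\pi$, on a slightly larger compact set. Take $\eta'$ so small that $L^{2k+11}\le R^{1/2}$.

Over the next $T$ steps from $a^*$, the displacement is at most $L^3$. The total backlog rises in expectation by at least $cL^{-2k-4}$, since the spare capacity $\varepsilon T$ is negligible in comparison. By Taylor's formula and (D.3), the expected change in $v+\Lambda$ is at most
$$CT-c\kappa\Lambda_1^*L^{-2k-4}+C\kappa^2\Lambda_1^*L^6+C\kappa\Lambda_2^*L^3\ \le\ CT-c'RL^{-2k-4}.$$
The right side tends to $-\infty$. This contradicts the near-minimality of $a^*$. ∎

## Appendix E. Comparison with the optimum

*Proof of Corollary 2.* (1) Let $\mathcal B(w)=\frac2{\sigma^2}\int_1^wb$. This function is strictly increasing, is $O(\log(1/w))$ near $0$, and is $o(w)$ at infinity.

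For $\theta\in[0,1]$, let $j(\theta)$ be the mean of $h$ under the density proportional to $e^{\theta\mathcal B}\nu_\infty$. Then $j$ is continuously differentiable, and $j'(\theta)=\mathrm{Cov}_\theta(h,\mathcal B)>0$. Since $J_n=j(2^{-n})$, the claim follows.

(2), (3) Consider any stationary policy with a stationary law. The increments of $w$ are integrable, so they have mean zero and the mean waste is $\varepsilon$. By (A.5), the policy chooses $I_*$ with probability $1-O(\sqrt\varepsilon)$.

Let $h_*(w)$ be the minimum of $\sum_ip_ic_i(y_i)$ over states of total backlog $w$. Truncating the costs at a level $m$ shows that the mean cost is at least
$$E\min\big(h_*(w),\,m\min_ip_i\big)-O((m+1)\sqrt\varepsilon).$$
The total backlog dominates the Lindley recursion with increments $\varepsilon(\min_iX_i-(1+\varepsilon)\tau)$, whose stationary law converges to $\nu_\infty$. Since $h_*$ is increasing,
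$$\liminf J_*^\varepsilon\ge\int h_*\,\nu_\infty.$$
On the other hand, $\limsup J_*^\varepsilon\le J_n$ for every $n$, and so $\limsup J_*^\varepsilon\le J_\infty$.

For symmetric systems with convex costs, $h_*=h$, and the two bounds agree. If the costs are also linear, Corollary 1 gives $J_0=kJ_\infty$. This proves (2).

In case (3), $h_*(w)=w\min_ip_i\alpha_i$. Assumption 4(b) holds for every $\beta$, so the upper bound $\bar a\sigma^2/2$ is available for every $\beta$. The number $\bar a$ is the harmonic mean of the $p_i\alpha_i$ with weights $\beta_i$. Its infimum over $\beta$ is $\min_ip_i\alpha_i$, and this is attained only when all the $p_i\alpha_i$ are equal. ∎
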